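# Exponential Monomial-Size Lower Bounds for Polynomial Inequality Proofs of Unrestricted Degree over the Reals and Their Application to Successive Ellipsoidal Enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study the cost of proving an error bound for a sparse polynomial optimization problem when derived inequalities may be reused. We construct explicit systems of $O(n)$ quadratic inequalities in $n$ continuous variables, with integer coefficients between $-9$ and $9$ and treewidth at most 7, whose only solution is the origin. Every proof that a certain coordinate $t$ satisfies $t\le0$ contains $2^{\Omega(n^{1/3})}$ monomials. The proof may use polynomials of any degree with any real coefficients, every sound inference with two premises, branching, and arbitrary propositional reasoning. It may not introduce new variables. If the exponents are also subexponential, a shorter proof cannot improve the given bound $t\le1$ at all. We apply this result to the successive ellipsoidal enclosing method of Kojima and Yamashita. For any choice of shapes and relaxation orders, the enclosures retain a point with $t=1$ until the SDP relaxations, assumed to have bounded feasible regions, have used $2^{\Omega(n^{1/3})}$ moment variables in total. No complexity assumption is needed. The systems have points with $t=1$ that are very nearly feasible, and some such feature is unavoidable in this model of proof.

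## 1 Introduction

Let $\mathcal G$ be a finite set of polynomials, and let

$$F=\{x\in\mathbb R^n: g(x)\ge0\ (g\in\mathcal G)\}.$$

Typically $F$ consists of the feasible points of an optimization problem that are at least as good as a known one. An error bound for the known point is then an inequality

$$\gamma-(x-z)^TM(x-z)\ge0 \tag{1}$$

that is valid on $F$, where $M$ is positive semidefinite. Kojima and Yamashita [21] showed that, for a given $M$, suitable $z$ and $\gamma$ can be obtained from one SDP relaxation. Their construction works with Lasserre's hierarchy [22] and with its sparse version [23, 26].

At the end of [21] they describe experiments in which (1) is returned to the description of $F$ and the computation is repeated. The enclosure sometimes improved briefly and sometimes did not move, and they left the analysis open. The underlying question is whether many cheap relaxations can do the work of one expensive relaxation. It also arises for successive convex relaxation [20], dynamic inequality generation [9] and spatial branch-and-cut.

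There are two obstacles to a negative answer. First, a derived inequality may be used many times, so lower bounds for a single relaxation or for tree-like proofs do not apply. Second, sparsity makes high degree cheap. With cliques of size $c$, the relaxation of order $\omega$ has $O(n\omega^c)$ moment variables, so even order $n^{10}$ has polynomial size. A lower bound that assumes a small degree therefore leaves the question open in the setting of [21].

The closest earlier results come from proof complexity. For proofs with linear inequalities, exponential or weakly exponential bounds are known for cutting planes [24], for their semantic version [7], and for forms of branch-and-cut and branch-and-bound [8, 10]. The paper [6] gives bounds for tropical and linear systems with reuse when the Boolean axioms are absent. For nonlinear inequalities, the size bounds of [1, 5, 11, 12] concern static or tree-like proofs, or proofs with limited space. Sheshadri's recent preprint (arXiv:2607.23471) gives exponential bounds for Lovász–Schrijver proofs with squares and reuse, a system with fixed rules and quadratic inequalities. Grigoriev and Vorobjov [13] obtained lower bounds for their Positivstellensatz calculus from a chain of squarings. That example has a short proof once $x=0$ may be inferred from $x^2=0$. Finally, quadratic systems are strongly NP-hard even on paths [4], but this yields only conditional bounds.

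This paper removes the restrictions on the degree and on the form of the rules at the same time, for systems of bounded treewidth. We count only the monomials in a proof. To our knowledge, no superpolynomial bound on this quantity was known for proofs with reuse, unrestricted degree and arbitrary sound two-premise inferences. Our systems use continuous variables in an essential way, and we make no claim about propositional formulas.

The system states that, if $t>0$, a sum of $K$ integers is not an integer. The integrality of each summand is verified on one of many parallel tracks, and the other tracks are almost unconstrained. Given a short proof, we construct $K$ points. The $k$th point violates only constraints that concern the $k$th summand, and each inequality in the proof has the same truth value at nearly all $K$ points. The majority values are then respected by every inference.

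Several ingredients are borrowed. The arithmetic obstruction resembles Jeroslow's example [17]. The use of points with a single defect goes back to Haken [14]; see also the critical block sensitivity arguments in [11]. The parallel tracks are a continuous relative of the index gadget [25]. Doubling variables to destroy wide terms is standard [2], and Lemma 4.3 is in the spirit of the switching lemma [15]. Lemma 4.2 uses the Wronskian method of Koiran, Portier and Tavenas [19]. Hrubeš [16] proved lower bounds in modal logic that likewise do not charge for propositional reasoning.

Section 2 defines the model of proof and the system, and states the main theorems. Section 3 applies them to successive ellipsoidal enclosure. Section 4 constructs the $K$ points, and Section 5 discusses the limits of the results.

## 2 Main results

### 2.1 Notation and symbols

All polynomials have real coefficients, and logarithms are to base 2. We write $|p|$ for the number of terms of a polynomial $p$, that is, its monomials with nonzero coefficient. The *size* of a finite set $\mathcal P$ of polynomials is $\sum_{p\in\mathcal P}|p|$. We say that $\mathcal P$ has *exponents at most* $\Delta$ if no variable occurs with an exponent greater than $\Delta$. We always take $\Delta\ge1$. The symbol $[p(x)\ge0]$ equals 1 if the inequality holds and 0 otherwise.

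### 2.2 Sign certificates

Let $\kappa\ge3$ be an integer. A map $b$ from a set of polynomials to $\{0,1\}$ is *$\kappa$-consistent* if, for any $\kappa$ or fewer of the polynomials, there is a point $x\in\mathbb R^n$ at which each of them satisfies $b(p)=[p(x)\ge0]$.

A finite set $\mathcal P$ containing $q$ is a *certificate of width $\kappa$* for $q\ge0$ if every $\kappa$-consistent map $b$ on $\mathcal G\cup\mathcal P$ with $b(g)=1$ $(g\in\mathcal G)$ satisfies $b(q)=1$.

In other words, we are given all true statements about the real numbers that involve at most $\kappa$ of the inequalities $p\ge0$ $(p\in\mathcal G\cup\mathcal P)$. The conclusion must follow from these statements and the constraints by propositional logic. We charge neither for verifying the statements nor for the propositional argument.

To relate this definition to algorithms, consider a finite rooted binary tree. The two edges leaving an inner node carry conditions $p\ge0$ and $p<0$ for some polynomial $p$. Each node carries a finite list of inequalities of the form $p\ge0$. Each listed inequality must be implied over $\mathbb R^n$ by at most $\kappa-1$ premises. A premise is a constraint, or a condition or inequality that occurs earlier on the path from the root. We call the tree a *derivation* of $q\ge0$ if the list at every leaf contains $q\ge0$.

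**Lemma 2.1.** *The polynomials listed or branched on in a derivation of $q\ge0$ form a certificate of width $\kappa$ for $q\ge0$.*

*Proof:* Let $b$ be $\kappa$-consistent and equal to 1 on $\mathcal G$. Follow the edges that agree with $b$ from the root to a leaf. Suppose that $p\ge0$ is the first listed inequality on this path with $b(p)=0$. Then some point satisfies all its premises and $p<0$, which is impossible. Hence $b(q)=1$. ∎

Width 3 already allows sums and products of two inequalities, multiplication by any nonnegative polynomial, and cancellation of a positive factor. It thus covers the usual Lovász–Schrijver and Positivstellensatz rules in every degree, with an equation treated as two inequalities. By the Positivstellensatz, every inequality valid on $F$ has a certificate of width 3.

### 2.3 A sparse quadratic system with one solution

Choose integers $r\ge64$, $3\le\kappa\le r$ and $R\ge1$, and put

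$$K=5\kappa r,\qquad m=4r,\qquad B=5r.$$

An index $k\in\{1,\dots,K\}$ is called a *block*. A pair $(k,j)$ with $j\in\{1,\dots,m\}$ is called a *track* of block $k$. The variables are

- $t$, $e_0,\dots,e_R$ and $v_1,\dots,v_K$;
- the *pointers* $z_{k1},\dots,z_{k,m-1}$ of each block $k$;
- the *track variables* $s^c_{kj}$ and $y^c_{kj1},\dots,y^c_{kj,B-1}$ of each track $(k,j)$, where $c\in\{1,2\}$ is called the *side*.

Their number is $n=R+2+Km(2B+1)$. We use the abbreviations

$$\varepsilon=e_R,\qquad v_0=0,\qquad z_{k0}=0,\qquad z_{km}=t,\qquad s_{kj}=s^1_{kj}+s^2_{kj},$$

$$y_{kj0}=v_k-v_{k-1},\qquad y_{kji}=y^1_{kji}+y^2_{kji}\ \ (0<i<B),\qquad y_{kjB}=0,$$

$$d_{kji}=2y_{kj,i-1}-y_{kji}\quad(1\le i\le B).$$

From now on $\mathcal G$ denotes the following system, where each equation stands for two inequalities:

$$t(1-t)\ge0,\qquad u(t-u)\ge0\ \text{ for every other variable } u, \tag{2}$$

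$$2e_0=t,\qquad e_i=e_{i-1}^2\ \ (1\le i\le R),\qquad 3v_K=\varepsilon, \tag{3}$$

$$(3z_{kj}-t)(3z_{kj}-2t)\ge0,\qquad s_{kj}\,(t+4z_{k,j-1}-4z_{kj})\ge0, \tag{4}$$

$$-s_{kj}\le d_{kji}(d_{kji}-\varepsilon)\le s_{kj}\quad(1\le i\le B). \tag{5}$$

The constraints (4) and (5) are imposed for every track. There are $O(n)$ inequalities of degree at most 2, with integer coefficients between $-9$ and $9$. When $\kappa=3$ and $R=3r$, we have $n=\Theta(r^3)$.

Recall that the correlative sparsity pattern graph [26] joins two variables when they occur in a common constraint.

**Lemma 2.2.**

*(i) $F=\{0\}$.*

*(ii) The correlative sparsity pattern graph of $\mathcal G$ has a chordal extension whose cliques have at most 8 elements.*

*Proof:* (i) The origin is feasible. By (2), every variable lies in $[0,t]\subset[0,1]$, so it suffices to exclude $t>0$. Suppose that $t>0$. Then $\varepsilon=(t/2)^{2^R}>0$.

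Fix $k$, and let $j$ be the first index with $z_{kj}\ge2t/3$. The first inequality of (4), or $z_{k0}=0$, gives $z_{k,j-1}\le t/3$. The second inequality then gives $s_{kj}=0$. By (5), $d_{kji}\in\{0,\varepsilon\}$ for every $i$. Hence

$$2^B(v_k-v_{k-1})=\sum_{i=1}^B2^{B-i}d_{kji}\in\varepsilon\mathbb Z.$$

Summing over $k$ and using $3v_K=\varepsilon$, we obtain $2^B/3\in\mathbb Z$, a contradiction.

(ii) We give a tree decomposition. Every bag contains $t$ and $\varepsilon$, and we list only its other members, omitting symbols that are not variables. Form a path from the bags $\{e_{i-1},e_i\}$ $(1\le i\le R)$, followed by the bags

$$\{v_{k-1},v_k,z_{k,j-1},z_{kj},s^1_{kj},s^2_{kj}\}$$

in lexicographic order of $(k,j)$. To the bag of $(k,j)$ attach a path of $B$ bags. The $i$th of these consists of $s^1_{kj}$, $s^2_{kj}$ and the at most four variables of $d_{kji}$. Each constraint is covered by a bag, and the bags containing any given variable form a subtree. No bag has more than 8 elements. ∎

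### 2.4 The lower bound

All our results follow from the next theorem.

**Theorem 2.3.** *Let $\mathcal P$ have size at most $2^r$ and exponents at most $\Delta$. Let $\xi\in(0,1]$ satisfy*

$$2^R+\log(1/\xi)\ \ge\ 500\,r^5\Delta^2. \tag{6}$$

*Then there are points $x^1,\dots,x^K\in[0,\xi]^n$, each with $t=\xi$, that have the following properties.*

*(i) Each constraint of $\mathcal G$ fails at no more than one of the points.*

*(ii) For each $p\in\mathcal P$, the value $[p(x^k)\ge0]$ is the same for all but at most $4r$ indices $k$.*

(The proof is given in Section 4.)

**Theorem 2.4.** *Suppose that $q\ge0$ has a certificate of width $\kappa$ with size at most $2^r$ and exponents at most $\Delta$. Then, for every $\xi\in(0,1]$ satisfying (6), there is a point $x\in[0,\xi]^n$ with $t=\xi$ and $q(x)\ge0$.*

*Proof:* Apply Theorem 2.3 to the certificate $\mathcal P$. For $p\in\mathcal G\cup\mathcal P$, let $b(p)$ be the majority value of $[p(x^k)\ge0]$. This is well defined because $4r<K/2$, and $b=1$ on $\mathcal G$.

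For any $\kappa$ polynomials, at most $4\kappa r<K$ indices $k$ give a minority value to one of them. Any remaining point realizes all their values under $b$. Thus $b$ is $\kappa$-consistent, and so $b(q)=1$. Hence $q(x^k)\ge0$ for some $k$. ∎

**Corollary 2.5.**

*(i) Every certificate of width $\kappa$ for $-t\ge0$ has size greater than $2^r$, whatever its degree.*

*(ii) Let $R\ge3r$. If $q\ge0$ has a certificate of width $\kappa$ whose size and exponents are at most $2^r$, then $q\ge0$ holds at some point of $[0,1]^n$ with $t=1$.*

*(iii) Adjoin a variable $\tau$ and the constraint $\tau t-1\ge0$ to $\mathcal G$. The resulting system is infeasible. Every certificate of width $\kappa$ for $-1\ge0$ from this system has size greater than $2^r-4$, whatever its degree.*

*Proof:* (i) For any $\Delta$, condition (6) holds when $\xi>0$ is small enough, and $-t\ge0$ fails when $t=\xi$.

(ii) Since $500r^5\le2^r$, condition (6) holds with $\xi=1$ and $\Delta=2^r$.

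(iii) Infeasibility follows from Lemma 2.2. Let $\mathcal P$ be a certificate of size at most $2^r-4$. Choose $\Delta$ bounding its exponents, and choose $\xi$ satisfying (6). Let $\bar p$ be the result of substituting $\tau=2/\xi$ in $p$, and put $q=\xi/2-t$. The set

$$\overline{\mathcal P}=\{\bar p:p\in\mathcal P\}\cup\{2t/\xi-1,\ q\}$$

has size at most $2^r$ and exponents at most $\Delta$.

Suppose that $b$ is $\kappa$-consistent on $\mathcal G\cup\overline{\mathcal P}$, equals 1 on $\mathcal G$, and has $b(q)=0$. Then $b(2t/\xi-1)=1$. The map $p\mapsto b(\bar p)$ is $\kappa$-consistent, equals 1 on the enlarged system, and equals 0 at the polynomial $-1$. This contradicts the choice of $\mathcal P$. Hence $\overline{\mathcal P}$ is a certificate for $q\ge0$. This contradicts Theorem 2.4, since $q<0$ when $t=\xi$. ∎

## 3 Successive ellipsoidal enclosure

### 3.1 The method

Let $\mathcal H$ be a finite nonempty set of monomials that contains all divisors of its members, and let $\mathbb R[\mathcal H]$ be its linear span. We identify a moment vector with a linear functional $L$ on $\mathbb R[\mathcal H]$.

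Suppose that inequalities $q_1\ge0,\dots,q_{\nu-1}\ge0$ have been generated. At iteration $\nu$ we choose a set $\mathcal H_\nu$ as above and finitely many pairs $(g,V)$. Here $g\in\{1\}\cup\mathcal G\cup\{q_1,\dots,q_{\nu-1}\}$, and $V$ is a linear space of polynomials such that $h^2$ and $gh^2$ lie in $\mathbb R[\mathcal H_\nu]$ for every $h\in V$. The feasible region of the SDP relaxation is

$$Y_\nu=\{L: L(1)=1,\ \ L(gh^2)\ge0\ \text{ for every chosen }(g,V)\text{ and }h\in V\}.$$

We assume that this set is bounded even when the pairs involving $q_1,\dots,q_{\nu-1}$ are omitted. We then choose any $q_\nu\in\mathbb R[\mathcal H_\nu]$ such that

$$L(q_\nu)\ge0\quad\text{for every }L\in Y_\nu. \tag{7}$$

The boundedness assumption holds for the dense relaxations [22] of every order. It also holds for the sparse relaxations [26] of every order when each clique carries the constraints (2) of its variables. Indeed, every maximal clique contains $t$, and

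$$1-t^2=(1-t)^2+2t(1-t),\qquad t^2-u^2=(t-u)^2+2u(t-u).$$

These identities bound every diagonal entry of the moment matrices by 1.

The step of [21] is a special case of (7). Let $\phi$ be a vector of monomials, for example $\phi=x$, and let $M$ be positive semidefinite. That step maximizes the concave function

$$L(\phi^TM\phi)-L(\phi)^TML(\phi)$$

over $Y_\nu$. Let $\widehat L$ be a maximizer, $\hat\gamma$ the maximum value and $\hat z=\widehat L(\phi)$. The first-order optimality condition says that

$$q_\nu=\hat\gamma-(\phi-\hat z)^TM(\phi-\hat z)$$

satisfies (7); see [21, Lemma 2.2]. Our description allows the shape, the order and the cliques to change at each iteration. It also allows any number of earlier ellipsoids to be kept.

### 3.2 The error bound does not improve

**Theorem 3.1.** *Let $\kappa=3$ and $R=3r$. Consider any $T$ iterations of the method of Section 3.1 on the system (2)–(5), and suppose that*

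$$\sum_{\nu=1}^T\#\mathcal H_\nu\le2^{r/2}.$$

*Then each set $\{x:q_\nu(x)\ge0\}$ contains the origin and a point with $t=1$. In particular, every computed ball has radius at least $1/2$, and every computed interval for $t$ contains $[0,1]$, although $F=\{0\}$.*

*Proof:* By induction, evaluation at the origin belongs to each $Y_\nu$, and $q_\nu(0)\ge0$. For the other point it suffices to consider $\nu=T$. Dual optimal solutions need not exist, so we first perturb the inequalities.

Fix $\nu$ and $\delta_\nu>0$. Given $\delta_1,\dots,\delta_{\nu-1}>0$, let $Y'_\nu$ be obtained from $Y_\nu$ by replacing each $q_\mu$ with $q_\mu+\delta_\mu$ $(\mu<\nu)$. This set is bounded and contains evaluation at the origin. Whenever $\delta_1,\dots,\delta_{\nu-1}$ are all sufficiently small, we have

$$L(q_\nu+\delta_\nu)>0\quad\text{for every }L\in Y'_\nu. \tag{8}$$

Otherwise, by the boundedness assumption, a sequence of counterexamples would have a limit $L\in Y_\nu$ with $L(q_\nu)\le-\delta_\nu$. We may therefore take any $\delta_T>0$ and choose $\delta_{T-1},\dots,\delta_1$ in turn so that (8) holds for every $\nu$.

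Let $C_\nu\subset\mathbb R[\mathcal H_\nu]$ be the convex cone generated by 1 and the polynomials $gh^2$ defining $Y'_\nu$. We claim that $q_\nu+\delta_\nu\in C_\nu$. If not, there is a nonzero functional $L$ that is nonnegative on $C_\nu$ and has $L(q_\nu+\delta_\nu)\le0$. If $L(1)>0$, normalization contradicts (8). If $L(1)=0$, then $L$ is a recession direction of the nonempty bounded set $Y'_\nu$, which is impossible.

By Carathéodory's theorem, $q_\nu+\delta_\nu$ is a nonnegative combination of at most $\#\mathcal H_\nu$ generators. List the partial sums of this combination. The nonnegativity of each partial sum follows from that of the preceding one together with one constraint or one inequality $q_\mu+\delta_\mu\ge0$. Concatenating the lists gives a derivation of $q_T+\delta_T\ge0$ with at most two premises per inference. Its size is at most $\sum_\nu(\#\mathcal H_\nu)^2\le2^r$. Its exponents are less than $2^{r/2}$, since each $\mathcal H_\nu$ is closed under taking divisors.

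By Lemma 2.1 and Corollary 2.5 (ii), some point of $[0,1]^n$ with $t=1$ satisfies $q_T\ge-\delta_T$. Let $\delta_T\to0$ and use compactness. ∎

**Remark 3.2.** With the cliques of Lemma 2.2, the sparse relaxation of order $\omega$ has at most $n(2\omega+1)^8$ moment variables. For large $r$, Theorem 3.1 therefore applies to $2^{r/5}$ iterations, each of order up to $2^{r/40}$.

## 4 Proof of Theorem 2.3

### 4.1 Two lemmas on polynomials

**Lemma 4.1.** *Let $f$ be a polynomial in $\ell$ variables with exponents at most $\Delta$, and let $c>0$ be the largest absolute value of its coefficients. Let $X_1,\dots,X_\ell$ be independent, each uniform on a subinterval of $[0,1]$ of length $1/8$. Then, for $0<\eta\le1$,*

$$\Pr\left[\,|f(X)|<c\,(\eta/3)^{\ell\Delta}\right]\le16\,\ell\Delta\eta.$$

*Proof:* Let $\ell=1$, and write $f(X)=a\prod_i(X-\rho_i)$ with complex $\rho_i$. Then $c\le|a|\prod_i(1+|\rho_i|)$. Except with probability $16\Delta\eta$, we have $|X-\rho_i|\ge\eta$ for every $i$. In that case

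$$1+|\rho_i|\le2+|X-\rho_i|\le(3/\eta)|X-\rho_i|,$$

and hence $|f(X)|\ge c(\eta/3)^\Delta$.

In general, substitute the variables one at a time. Regard the current polynomial as a polynomial in the later variables, with coefficients that are univariate polynomials in the next variable. Apply the case $\ell=1$ to the univariate polynomial containing a largest coefficient. Except with conditional probability $16\Delta\eta$, the largest absolute coefficient after the substitution is at least $(\eta/3)^\Delta$ times the previous one. A union bound finishes the proof. ∎

The bound in the next lemma does not depend on the exponents.

**Lemma 4.2.** *Let $w_1,\dots,w_\ell$ $(\ell\ge1)$ be affine functions of one variable that are positive on an open interval $I$. Let $f\not\equiv0$ be a linear combination of at most $S$ monomials in $w_1,\dots,w_\ell$. Then $f$ has at most $\ell S^4$ distinct zeros in $I$.*

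*Proof:* After decreasing $S$, we may assume that the monomials $f_1,\dots,f_S$ are linearly independent as functions. Put $w=w_1\cdots w_\ell$. By induction on $a$,

$$f_i^{(a)}=f_i\,g_{ia}/w^a,$$

where $g_{ia}$ is a polynomial of degree at most $a(\ell-1)$. The Wronskian of $f_1,\dots,f_h$ is therefore

$$W_h=f_1\cdots f_h\;w^{-h(h-1)/2}\det\,(g_{ia})_{1\le i\le h,\ 0\le a<h}.$$

It is not identically zero, because the $f_i$ are linearly independent polynomials. Hence it has at most $\ell h(h-1)/2$ zeros in $I$. Together, $W_1,\dots,W_S$ have $Z\le\ell(S^3-S)/6$ zeros in $I$.

These zeros divide $I$ into $Z+1$ open intervals. On an interval where none of $W_1,\dots,W_S$ vanishes, every nonzero combination of $f_1,\dots,f_S$ has at most $S-1$ zeros. This is the classical Wronskian criterion for Chebyshev systems [18, Chapter XI]. Thus $f$ has at most $Z+(Z+1)(S-1)\le\ell S^4$ zeros in $I$. ∎

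### 4.2 Random points with one defect

Fix $\mathcal P$, $\Delta$ and $\xi$ as in Theorem 2.3. We may discard the zero polynomial, so $\#\mathcal P\le2^r$. All the points below have $t=\xi$ and $e_i=(\xi/2)^{2^i}$. By (6),

$$\varepsilon/\xi\le\xi\,2^{-2^R}\le2^{-500r^5\Delta^2}. \tag{9}$$

Write $2^B/3=N+\theta$, where $N$ is an integer and $0<\theta<1$. Note that $N\ge2^{5r}/4$.

Make the following choices independently and uniformly at random.

(a) For each track, choose one of its two sides. Set the variables on the other side to 0.

(b) Choose nonnegative integers $(a_1,\dots,a_K)$ with sum $N$.

(c) For each block $k$, choose $J_k\in\{1,\dots,m\}$. Call the track $(k,J_k)$ *active* and the other tracks of the block *inactive*.

Given these choices, draw the following *free variables* independently and uniformly from the indicated intervals:

- $z_{kj}\in[0,\xi/8]$ for $1\le j<J_k$, and $z_{kj}\in[7\xi/8,\xi]$ for $J_k\le j<m$;
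- $s^c_{kj}\in[7\xi/8,\xi]$ and $y^c_{kji}\in[0,\xi/8]$ on the chosen side $c$ of each inactive track.

The free variables are independent of the choice (b).

It remains to specify the $v_l$ and the active tracks. To *fill* the active track $(l,j)$ means to put, on its chosen side $c$,

$$s^c_{lj}=0,\qquad y^c_{lji}=\varepsilon\cdot\operatorname{frac}(2^{i-B}a_l)\quad(0<i<B),$$

where $\operatorname{frac}$ denotes the fractional part. To *erase* a track means to set all its variables to 0.

Define $x^k$ by

$$v_k-v_{k-1}=\varepsilon2^{-B}(a_k+\theta),\qquad v_l-v_{l-1}=\varepsilon2^{-B}a_l\quad(l\ne k),$$

with the active track of block $k$ erased and all other active tracks filled. For $l\ne k$, let $x^{k,l}$ be obtained from $x^k$ by also erasing the active track of block $l$.

We check that Theorem 2.3 (i) holds for every outcome. All coordinates of $x^k$ lie in $[0,\xi]$, and $v_K=\varepsilon/3$. Thus (2) and (3) hold. The first inequality of (4) holds by the choice of intervals. The second holds on an active track because $s_{lj}=0$. It holds on an inactive track because $|z_{lj}-z_{l,j-1}|\le\xi/8$.

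On an inactive track, all $y_{lji}$ $(0\le i\le B)$ lie in $[0,\xi/8]$, since $\varepsilon\le\xi/4$. Hence

$$|d_{lji}(d_{lji}-\varepsilon)|\le(\xi/4)(\xi/2)\le s_{lj}.$$

On a filled track, the formula $y_{lji}=\varepsilon\operatorname{frac}(2^{i-B}a_l)$ is also valid for $i=0$ and $i=B$. So $d_{lji}\in\{0,\varepsilon\}$ and (5) holds.

Consequently $x^k$ can violate only the constraints (5) of the track $(k,J_k)$. This proves (i).

To prove (ii), we compare $x^k$ with $x^l$ along the sequence $x^k,\ x^{k,l},\ x^{l,k},\ x^l$.

### 4.3 Erasing a track

A term *meets* a track if it contains one of the track variables of that track. Pointers do not count. A term *survives* if it contains no variable set to 0 in (a).

Call the choice (a) *good* if every surviving term of every $p\in\mathcal P$ meets fewer than $2r$ tracks. A term meeting $h$ tracks survives with probability at most $2^{-h}$. Therefore

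$$\Pr[\text{(a) is not good}]\le2^r\,2^{-2r}=2^{-r}. \tag{10}$$

**Lemma 4.3.** *Fix a good choice (a), any choice (b), a polynomial $p\in\mathcal P$ and a block $k$. With probability at least $1-2^{1-2r}$, there are fewer than $2r$ blocks $l\ne k$ such that*

$$[p(x^{k,l})\ge0]\ne[p(x^k)\ge0].$$

*Proof:* The values of $t$, the $e_i$, the $v_i$ and the variables set to 0 in (a) are now fixed. They are common to $x^k$ and all the $x^{k,l}$. Substitute them in $p$, and rescale the remaining variables by $1/\xi$. We obtain a polynomial $P$ with at most $2^r$ terms, each meeting fewer than $2r$ tracks. After rescaling, the free variables are uniform on subintervals of $[0,1]$ of length $1/8$. The variables of active tracks take values in $[0,\varepsilon/\xi]$.

Start with $A=\emptyset$ and repeat the following step.

> If $P=0$, stop. Otherwise select a term of $P$ whose coefficient has the largest absolute value, breaking ties by a fixed rule. If the term meets no active track, stop. If it does, take the least $l$ such that it meets $(l,J_l)$. Substitute in $P$ the rescaled values of this track at $x^k$, collect terms, and add $l$ to $A$.

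Substitution does not increase the number of terms, and each term still meets fewer than $2r$ tracks. No block is added twice. The procedure depends on $(J_1,\dots,J_K)$ but not on the values of the free variables.

At each step, the selected term is determined by the sequence of tracks substituted so far. The next track is one of the fewer than $2r$ tracks that this term meets. Hence there are at most $(2r)^{2r}$ possible sequences for the first $2r$ tracks. Each sequence prescribes $J_l$ for $2r$ distinct blocks. It follows that

$$\Pr[\#A\ge2r]\le(2r/m)^{2r}=2^{-2r}. \tag{11}$$

Now fix $(J_1,\dots,J_K)$, and consider the final $P$ and $A$. For $l\notin A$ with $l\neq k$, the points $x^k$ and $x^{k,l}$ agree on all substituted variables. So $P$ gives the value of $p$ at both points. If $P=0$, both values are 0.

Otherwise let $c$ be the largest absolute coefficient of $P$. Let $P_0$ be the sum of the terms of $P$ that meet no active track. This is a polynomial in the free variables. By the stopping rule, its largest absolute coefficient is also $c$. Every other term of $P$ contains a variable of value at most $\varepsilon/\xi$. By (9), at $x^k$ and at each $x^{k,l}$ with $l\notin A$,

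$$|P-P_0|\le2^r c\,\varepsilon/\xi<c\,2^{-480r^5\Delta^2}. \tag{12}$$

The number $\ell$ of free variables is at most $Km(B+1)\le120r^4$. Apply Lemma 4.1 to $P_0$ with $\eta=3\cdot2^{-3r}/\Delta$. We have

$$16\ell\Delta\eta\le5760\,r^4\,2^{-3r}\le2^{-2r},\qquad \ell\Delta(3r+\log\Delta)\le480\,r^5\Delta^2.$$

Thus $|P_0|\ge c\,2^{-480r^5\Delta^2}$ except with probability $2^{-2r}$. The value of $P_0$ is the same at all the points under consideration. By (12), $p$ then has the sign of $P_0$ at all of them. Together with (11), this proves the lemma. ∎

### 4.4 Moving the defect

**Lemma 4.4.** *For every $p\in\mathcal P$ and all blocks $k<l$,*

$$\Pr\Big[\,[p(x^{k,l})\ge0]\ne[p(x^{l,k})\ge0]\,\Big]\le\frac{2K^2|p|^4}{N}.$$

*Proof:* Fix (a), (c) and the free variables. Also fix $a_i$ for all $i\ne k,l$. Then $a_k+a_l$ is fixed, and only $a_k$ remains to be chosen.

The active tracks of blocks $k$ and $l$ are erased at both points. Hence all coordinates other than $v_k,\dots,v_{l-1}$ are common to the two points and do not depend on $a_k$. Keep these coordinates, and define a line $x(\lambda)$ by

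$$v_i(\lambda)=\varepsilon2^{-B}\Big(\lambda+\sum_{h\le i,\ h\ne k}a_h\Big)\qquad(k\le i<l).$$

Then $x^{l,k}=x(a_k)$ and $x^{k,l}=x(a_k+\theta)$.

The function $f(\lambda)=p(x(\lambda))$ is a linear combination of at most $|p|$ monomials in the $v_i(\lambda)$. These affine functions are positive for $\lambda>0$. If $f\equiv0$, the two truth values agree. Otherwise Lemma 4.2 shows that $f$ has at most $K|p|^4+1\le2K|p|^4$ zeros in $[0,\infty)$.

The truth values can differ only if $[a_k,a_k+\theta]$ contains a zero of $f$. These intervals are disjoint for distinct integers $a_k$. So at most $2K|p|^4$ values of $a_k$ give different truth values.

There are $\binom{N+K-2}{K-2}$ possibilities for $(a_i)_{i\ne k,l}$, and there are $\binom{N+K-1}{K-1}$ equally likely choices in (b). The probability is therefore at most

$$2K|p|^4\,\frac{K-1}{N+K-1}\le\frac{2K^2|p|^4}{N}.\qquad ∎$$

### 4.5 Completion of the proof

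We combine (10), Lemma 4.3 for all $p$ and $k$, and Lemma 4.4 for all $p$ and $k<l$. Since $\sum_{p\in\mathcal P}|p|^4\le2^{4r}$ and $K\le5r^2$, the probability that any exceptional event occurs is at most

$$2^{-r}+2K\,2^{-r}+\frac{K^4\,2^{4r}}{N}\ \le\ 7K^4\,2^{-r}\ \le\ 4375\,r^8\,2^{-r}\ <\ 1\qquad(r\ge64).$$

Choose an outcome for which none occurs. Fix $p\in\mathcal P$, and write

$$b_k=[p(x^k)\ge0],\qquad b_{kl}=[p(x^{k,l})\ge0].$$

Then $b_{kl}=b_{lk}$ for all $k\ne l$. Moreover, at most $2rK$ ordered pairs $(k,l)$ have $b_{kl}\ne b_k$.

Let $h\le K/2$ be the number of indices at which $b_k$ takes its less frequent value. There are $h(K-h)$ unordered pairs with $b_k\ne b_l$. Each of them has $b_{kl}\ne b_k$ or $b_{lk}\ne b_l$. Therefore

$$hK/2\le h(K-h)\le2rK,$$

and $h\le4r$. This proves (ii), and Theorem 2.3 follows. ∎

## 5 Concluding discussion

We have shown that reusing valid inequalities does not give short proofs of error bounds for all sparse quadratic systems. This remains so when high degree, branching and propositional reasoning are all available. On our systems, the successive method of [21] needs relaxations of exponential total size before its bound on $t$ improves at all.

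The points of Theorem 2.3 violate the constraints by very small amounts. With $R=3r$, the scale $\varepsilon$ is doubly exponentially small. For exponents bounded by a fixed polynomial in $r$, condition (6) allows $\xi=1$ and $R=O(\log r)$, and $\varepsilon$ then has polynomially many binary digits.

Small violations are necessary for any lower bound in our model. Suppose that the constraints include $0\le x_i\le1$. Suppose also that $q$ and each constraint involve at most $c$ variables and have Lipschitz constant $\Lambda$ on the cube in the maximum norm. Assume that no point of the cube satisfies both $q<\mu$ and $g\ge-\mu$ for every constraint $g$, and put $D=\lceil\Lambda/\mu\rceil$. Then $q$ and the polynomials $x_i-a/D$ $(0<a<D)$ form a certificate of width $2c+1$ and size at most $2nD+|q|$. Indeed, a consistent map selects a grid cell. If it equals 1 on the constraints and 0 at $q$, then any point of that cell contradicts the assumption. This parallels the tractability of approximate feasibility at bounded treewidth [3].

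Two questions remain. Our certificates use the given variables and count expanded monomials. Lifting by new variables for monomials is covered, but lifting by new variables for arbitrary polynomials is not, and we have no lower bound for that stronger model. We also do not know whether the restriction on exponents in Corollary 2.5 (ii) can be removed for some compact system.
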